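# Computation Capacity Can Collapse under Arbitrarily Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rate at which a function of two independent sources can be computed, with vanishing Hamming distortion, over a discrete memoryless multiple access channel without feedback. We prove an outer bound that applies whenever some output symbol has positive probability, however small, under every pair of inputs. It shows that the computation capacity can be discontinuous in the channel by an arbitrarily large factor. For every $\delta>0$ there are a function and a deterministic channel with capacity $1$ such that any positive erasure probability brings the capacity below $\delta$. For uniform sources and a channel that evaluates the desired function, some jump occurs whenever the function has distinct rows, distinct columns, and a repeated entry in some row or column. For sums in a finite abelian group the capacity is continuous.

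## I. Introduction

A noisy network can do part of the work of computing a function of the data at its nodes, so separate source and channel coding can be far from optimal. Gohari and Anantharam [1] posed the problem of computing functions of sources, within given distortions, over a general discrete memoryless network, and proved a generalized cut-set bound for it.

The most favorable instance is a multiple access channel (MAC) whose output is the desired function $f$ of its inputs. Uncoded transmission then computes one value of $f$ per channel use. Suppose now that each output is erased with probability $\epsilon$. The generalized cut-set bound permits the rate $1-\epsilon$. When $f$ is addition in a finite field, Nazer and Gastpar [2] achieve this rate with the linear codes of Körner and Marton [3]. It is natural to ask whether a little noise costs only a little rate for other functions too, as it does in the transmission of messages.

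We show that it does not. All our results concern two independent sources and a MAC without feedback. They place no restriction on the codes.

- Theorem 1 is a single-letter outer bound for every function and every MAC in which some output symbol is possible under all inputs. The bound does not weaken as the probability of that symbol tends to zero.
- Theorem 2 and Corollary 1 apply it to table look-up with uniform sources. The capacity is $1$ without noise. For every $\epsilon>0$ it exceeds the rate of sending both sources in full by at most a term that vanishes as the table grows. The capacity can thus drop by an arbitrarily large factor.
- Theorem 3 shows that, for uniform sources, some drop occurs for every function with distinct rows, distinct columns, and a repeated entry in a row or column. The AND of two bits is an example.
- Theorem 4 shows that the capacity is continuous for sums in a finite abelian group. Among Boolean-valued functions with distinct rows and columns and uniform sources, this leaves XOR as the only one with a continuous capacity.

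We do not settle the case of functions that have no repeated entry in any row or column and are not sums. Multiplication in a non-abelian group is one such function.

The question goes back to Elias [4]. He, Peterson and Rabin [5], Winograd [6] and Ahlswede [7] proved negative results for bitwise logical operations under structural restrictions, for example that the encoder commutes with AND. For linear codes, a related obstruction is the Kneser-type theorem of Mirandola and Zémor [8]. These results do not bound the capacity, which allows arbitrary encoders and decoders. Karamchandani, Niesen and Diggavi [9] study deterministic channels that are mismatched to the function, whereas ours are perfectly matched apart from the noise. Rates for computing are known to jump when the support of the *source* changes [10]. We know of no earlier example of a jump in the channel.

Our main proof views the first transmitter as writing a data structure and the second as choosing which cells are read. We show that a small random sample of the cells answers almost every question that the second transmitter could have asked. Sampling of this kind is used by Katz and Trevisan [11] for locally decodable codes and by Panigrahy, Talwar and Wieder [12] for data structures. Here a whole block of questions is answered jointly, as in a batch code [13], so one answer may depend on unboundedly many cells. We handle this by planting one set of cells in the sample, as in the proof of the spread lemma in [14]. We then combine Friedgut's junta theorem [15] with the Margulis–Russo formula, following Dinur and Safra [16].

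Section II gives the definitions, Section III states the results and the main lemma, and Section IV contains the proofs. Appendix A supplies two entropy estimates, and Appendix B proves Theorem 4.

## II. Definitions and Notation

All alphabets are finite, logarithms are to base $2$, $h$ is the binary entropy function, and $[k]=\{1,\dots,k\}$. An *$r$-random subset* contains each element independently with probability $r$. Its law is denoted $\mu_r$.

| Symbol | Description |
|---|---|
| $A\in\mathcal A,\ B\in\mathcal B$ | Independent sources of full support, with $\lvert\mathcal A\rvert,\lvert\mathcal B\rvert\ge2$ |
| $M=f(A,B)\in\mathcal M$ | Function wanted by the receiver |
| $X\in\mathcal X,\ J\in\mathcal J$ | Channel inputs of the two transmitters |
| $q(y\mid x,j)$ | The MAC, with output $Y\in\mathcal Y$ |
| $t\in[k],\ u\in[n]$ | Indices of source symbols and of channel uses |

**Definition 1.** Let $(A_{1:k},B_{1:k})$ be i.i.d. copies of $(A,B)$. A *code* consists of encoders $A_{1:k}\mapsto X_{1:n}$ and $B_{1:k}\mapsto J_{1:n}$, and decoders $\vartheta_t:\mathcal Y^n\to\mathcal M$. Its *rate* is $k/n$ and its *distortion* is
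$$D=\frac1k\sum_{t=1}^k P\big(\vartheta_t(Y_{1:n})\ne M_t\big).$$

**Definition 2.** The *computation capacity* $C(q)$ is the supremum of those $R$ for which there are codes of rate at least $R$ with arbitrarily small distortion.

The source is admissible at zero distortion in the sense of [1] exactly when $C(q)\ge1$. Vanishing block error is a stronger requirement, so our upper bounds apply to it as well. For rate $R$, the generalized cut-set bound asks for an input distribution with
$$R\,H(M|B)\le I(X;Y|J),\quad R\,H(M|A)\le I(J;Y|X),\quad R\,H(M)\le I(X,J;Y).\tag{1}$$

**Definition 3.** The *noise level* of $q$ is $\max_y\min_{x,j}q(y|x,j)$. A *table* for $q$ is a channel from $X$ to $T=(T(j))_{j\in\mathcal J}\in\mathcal Y^{\mathcal J}$ such that, given $X=x$, each $T(j)$ has law $q(\cdot|x,j)$. For a given table, let
$$\Gamma(r,N)=\max_{P_X}\ \max_{Q\subseteq\mathcal J,\ |Q|\le N} I\big(X;(T(j))_{j\in S\cup Q}\,\big|\,S\big),$$
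where $S$ is an $r$-random subset of $\mathcal J$, independent of $(X,T)$.

**Definition 4.** Let $\rho(\gamma)$ be the minimum of $I(A;\Phi)$ over random maps $\Phi:\mathcal B\to\mathcal M$ such that $(A,\Phi)$ is independent of $B$ and $P(\Phi(B)\ne f(A,B))\le\gamma$.

This is Yamamoto's rate-distortion function [17] for independent side information. It is convex and non-increasing.

**Definition 5.** View $f$ as a matrix with rows indexed by $\mathcal A$ and columns by $\mathcal B$. We call $f$

- *reduced* if its rows are distinct and its columns are distinct;
- *cancellative* if no row and no column contains a repeated entry;
- a *sum* if its values can be identified with distinct elements of a finite abelian group so that $f(a,b)=f_1(a)+f_2(b)$.

The *matched channel* has inputs in $\mathcal A$ and $\mathcal B$. It outputs $f(X,J)$ with probability $1-\epsilon$ and an erasure symbol otherwise. We write $C_f(\epsilon)$ for its computation capacity when $A$ and $B$ are uniform.

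For the matched channel, independent uniform inputs satisfy (1) with $R=1-\epsilon$.

## III. Statement of the Results

**Theorem 1.** Fix $R>0$, $0<p\le\frac14$ and $0<\eta<1$, and put
$$\alpha=2^{-(1+R^{-1}\log(1/p))/\eta},\qquad N=\Big\lceil\frac2\alpha\ln\frac1\eta\Big\rceil .$$
There is an integer $K$, depending only on $(R,p,\eta)$, with the following property. Take any independent sources, any function $f$, any MAC $q$ with noise level at least $\epsilon>0$, and any table for $q$. Then every code of rate at least $R$ and distortion $D$ satisfies
$$R\,\rho\Big(4\eta+\frac{D}{\eta\,\epsilon^{K}}\Big)\le\Gamma(2p,N).\tag{2}$$
In particular, if the noise level is positive and $R<C(q)$, then
$$R\,\rho(5\eta)\le\Gamma(2p,N).\tag{3}$$

**Discussion.** The first inequality in (1) compares one entry of the row $f(A,\cdot)$ with one entry of the table. Inequality (3) compares almost the whole row with a fraction $2p$ of the table and $N$ further entries. A code that survives noise must therefore store the row very redundantly. The number $\epsilon$ does not appear in (3), and the next theorem shows that (3) can fail when the noise level is zero.

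**Theorem 2.** Let $0<\theta\le\frac1{10}$, $\delta=3\theta+h(5\theta)$ and $|\mathcal B|=L\ge(2/\theta)^{2+1/\theta}$. Let
$$f(a,b)=\big(g(a,b),\,v(a),\,w(b)\big),$$
where $g$ is $\{0,1\}$-valued with distinct rows, and $v:\mathcal A\to\mathcal V$ and $w$ are arbitrary, possibly constant, maps. Then $C_f(0)=1$, while
$$C_f(\epsilon)\le\frac{(1-\epsilon)\log|\mathcal V|+\delta L}{\log|\mathcal A|}\qquad\text{for every }\epsilon\in(0,1).\tag{4}$$
Moreover, suppose that $(\log|\mathcal V|+\delta L)/\log|\mathcal A|<R\le1$. Then there is a constant $K'$ such that, for all $\epsilon\in(0,\frac12]$, every code of rate at least $R$ for the matched channel and uniform sources has distortion at least $\epsilon^{K'}$.

For large $L$ one may take $\theta=2\log\log L/\log L$, which gives $\delta=O((\log\log L)^2/\log L)$. The last assertion says that the distortion is at best polynomial in $\epsilon$, as it is for a repetition code, however long the blocks are.

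**Corollary 1.** Let $\delta$ and $L$ be as in Theorem 2, and let $s$ be an integer with $0\le s\le L$. For $a\in\{0,1\}^L$ and $b\in[L]$, let $f(a,b)=(a_b,\,a_{1:s},\,b)$. Then $C_f(0)=1$, and for every $\epsilon\in(0,1)$,
$$(1-\epsilon)\frac sL\ \le\ C_f(\epsilon)\ \le\ (1-\epsilon)\frac sL+\delta .$$
The lower bound is achieved by sending both sources in full with a channel code.

*Remark 1.* With $s=0$ the capacity falls from $1$ to at most $\delta$. Hence every outer bound that is continuous in the channel, such as (1), is loose by an unbounded factor on noisy channels.

*Remark 2.* If the erasure pattern is fed back, retransmission achieves the rate $1-\epsilon$. Feedback of entropy $h(\epsilon)$ per channel use can therefore raise the rate from nearly $0$ to nearly $1$.

A jump does not require large alphabets.

**Theorem 3.** Let $f$ be reduced and not cancellative. There is $\delta_f>0$ such that, for all $\epsilon\in(0,1)$, every code for the matched channel and uniform sources with rate at least $1-\delta_f$ and distortion $D\le\frac12$ satisfies $h(D)\ge\delta_f\,\epsilon$. In particular,
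$$C_f(0)=1\qquad\text{and}\qquad C_f(\epsilon)\le1-\delta_f\quad\text{for every }\epsilon\in(0,1).$$

*Remark 3.* The upper bounds in Theorems 2 and 3 also hold if $f(X,J)$ is passed through any channel having an output symbol of probability at least $\epsilon$ under every input. Such a channel is a degraded version of the erasure channel. The binary symmetric channel is an example.

The Körner–Marton construction gives the complementary statement.

**Theorem 4.** Let $f$ be a reduced sum, and let the sources be independent with full support. Then $C(q)$ is continuous on the set of MACs with any given alphabets. It is unchanged if vanishing block error is required.

**Corollary 2.** Let $f$ be reduced and $\{0,1\}$-valued, and let the sources be independent and uniform. Then $C(q)$ is continuous in $q$ for all channel alphabets if and only if $f$ is, up to relabeling, the XOR of two bits.

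### The Main Lemma

Fix a code and a table. Given $A_{1:k}$, draw tables $T_1,\dots,T_n$ independently from the inputs $X_1,\dots,X_n$. A *cell* is a pair $(u,j)\in\Omega=[n]\times\mathcal J$, and its *content* is $T_u(j)$. A sequence $\mathbf b\in\mathcal B^k$ *reads* the $n$ cells
$$\Lambda(\mathbf b)=\{(u,J_u(\mathbf b)):u\in[n]\}.$$
Because the sources are independent, $A_{1:k}$ and the contents of $\Lambda(\mathbf b)$ have the same joint law as $(A_{1:k},Y_{1:n})$ given $B_{1:k}=\mathbf b$.

**Lemma 1.** Given $(R,p,\eta)$, there is $K$ such that the following holds under the assumptions of Theorem 1. Let $S$ be a $2p$-random set of cells. There is a random set $Q$ of cells, with at most $N$ cells in each table, such that $S$, $Q$ and $(A_{1:k},T_{1:n})$ are independent. There are also maps $\Phi_t:\mathcal B\to\mathcal M$, determined by $S$, $Q$ and the contents of $S\cup Q$, such that
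$$\frac1k\sum_{t=1}^k\sum_{b}P_B(b)\,P\big(\Phi_t(b)\ne f(A_t,b)\big)\le4\eta+\frac{D}{\eta\,\epsilon^K}.$$

## IV. Proofs

We use two published facts about a family $\mathcal U$ of subsets of a finite set $\Omega$. Call $\omega$ *pivotal* for $S$ if exactly one of $S\cup\{\omega\}$ and $S\setminus\{\omega\}$ lies in $\mathcal U$. Let $I_r(\mathcal U)$ be the expected number of pivotal elements under $\mu_r$.

- *Margulis–Russo formula* [18, Sec. 8.4]. If $\mathcal U$ is increasing, then $\frac{d}{dr}\mu_r(\mathcal U)=I_r(\mathcal U)$.
- *Friedgut's junta theorem* [15], [18, Sec. 10.3]. For all $p,I,\zeta>0$ there is $K$, not depending on $\Omega$, with the following property. If $p\le r\le\frac12$ and $I_r(\mathcal U)\le I$, then there are a set $G$ with $|G|\le K$ and a family $\mathcal U'$, membership in which depends only on $S\cap G$, such that $\mu_r(\mathcal U\triangle\mathcal U')\le\zeta$.

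They have the following standard consequence.

**Lemma 2.** For $0<p\le\frac14$ and $\beta,\eta\in(0,1)$ there is $K$ such that, for every increasing family $\mathcal U$ with $\mu_p(\mathcal U)\ge\beta$, some set $G$ with $|G|\le K$ satisfies
$$\mu_{2p}\{S:S\cup G\in\mathcal U\}\ge1-\eta .$$

*Proof.* By the mean value theorem and the Margulis–Russo formula, $I_r(\mathcal U)\le1/p$ for some $r\in[p,2p]$. Apply the junta theorem with $\zeta=\beta\eta/2$. Then $\mu_r(\mathcal U')\ge\beta/2$, so $\mu_r(\mathcal U\mid\mathcal U')\ge1-\eta$. Thus, conditionally on some value of $S\cap G$, the family $\mathcal U$ has probability at least $1-\eta$. Since $\mathcal U$ is increasing, this remains true when that value is replaced by $G$ and $r$ by $2p$. ∎

*Proof of Lemma 1.* Let $K$ be the constant of Lemma 2 for $(p,\alpha/2,\eta)$. Put
$$e_t(\mathbf b)=P\big(\vartheta_t(Y_{1:n})\ne M_t\,\big|\,B_{1:k}=\mathbf b\big),$$
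and call $\mathbf b$ *$t$-good* if $e_t(\mathbf b)\le D/\eta$. Let $\tau$ be uniform on $[k]$ and independent of everything else. By Markov's inequality, $B_{1:k}$ is $\tau$-good with probability at least $1-\eta$. For each pair $(t,b)$ define the increasing family
$$\mathcal U_{t,b}=\{W\subseteq\Omega:\ W\supseteq\Lambda(\mathbf b)\text{ for some $t$-good }\mathbf b\text{ with }b_t=b\}.$$

*Step 1: planting one set of cells.* Let $W=S_0\cup\Lambda(B_{1:k})$, where $S_0$ is an independent $p$-random set of cells. Given $B_{1:k}=\mathbf b$, the law of $W$ is $\mu_p$ conditioned on containing $n$ specified cells. Its divergence from $\mu_p$ is $n\log(1/p)$. Since the $B_t$ are independent,
$$I(\tau,B_\tau;W)=\frac1k\sum_tI(B_t;W)\le\frac1kI(B_{1:k};W)\le\frac1R\log\frac1p .\tag{5}$$

Call $(t,b)$ *rare* if $P(W\in\mathcal U_{t,b})<\alpha$ under the unconditional law of $W$. Let $\mathcal E$ be the event that $(\tau,B_\tau)$ is rare and $W\in\mathcal U_{\tau,B_\tau}$. If $W$ were independent of $(\tau,B_\tau)$, this event would have probability at most $\alpha$. Data processing and (5) give
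$$P(\mathcal E)\log\frac1\alpha-1\le\frac1R\log\frac1p .$$
By the choice of $\alpha$, this says $P(\mathcal E)\le\eta$. On the other hand, $W\in\mathcal U_{\tau,B_\tau}$ whenever $B_{1:k}$ is $\tau$-good. Therefore
$$P\big((\tau,B_\tau)\text{ is rare}\big)\le2\eta .\tag{6}$$

*Step 2: one set $Q$ for all pairs.* Let $Q$ be the union of the sets read by $N$ fresh independent copies of $B_{1:k}$. Fix a pair $(t,b)$ that is not rare. The quantity
$$\mu_p\{S:S\cup\Lambda(B_{1:k})\in\mathcal U_{t,b}\}$$
lies in $[0,1]$ and has mean at least $\alpha$. It is therefore at least $\alpha/2$ with probability at least $\alpha/2$. Since $(1-\alpha/2)^N\le\eta$, with probability at least $1-\eta$ over $Q$ we have
$$\mu_p\{S:S\cup Q\in\mathcal U_{t,b}\}\ge\alpha/2 .$$

*Step 3: at most $K$ cells are missing.* For each such $Q$, apply Lemma 2 to the family $\{S:S\cup Q\in\mathcal U_{t,b}\}$. It follows that, with probability at least $1-2\eta$ over $Q$ and the $2p$-random set $S$,
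$$\text{some $t$-good }\mathbf b\text{ with }b_t=b\text{ has }\ |\Lambda(\mathbf b)\setminus(S\cup Q)|\le K.\tag{7}$$
Together with (6), this shows that (7) fails with probability at most $4\eta$, on average over $t$ and $b\sim P_B$.

*Step 4: treating the missing cells as noise.* Let $y_0$ satisfy $q(y_0|x,j)\ge\epsilon$ for all $(x,j)$. If (7) fails, define $\Phi_t(b)$ arbitrarily. Otherwise take the first $\mathbf b$ satisfying (7), in some fixed order. Let $E\subseteq[n]$ index the cells of $\Lambda(\mathbf b)$ that lie outside $S\cup Q$. Put
$$\tilde Y_u=\begin{cases}y_0,&u\in E,\\ T_u(J_u(\mathbf b)),&u\notin E,\end{cases}\qquad\Phi_t(b)=\vartheta_t(\tilde Y_{1:n}).$$

Condition on $(S,Q)$. This fixes $\mathbf b$ and $E$ without changing the law of $(A_{1:k},T_{1:n})$. In a real transmission with $B_{1:k}=\mathbf b$, all outputs indexed by $E$ equal $y_0$ with probability at least $\epsilon^K$, conditionally on $A_{1:k}$ and the other outputs. Hence
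$$\epsilon^K\,P\big(\Phi_t(b)\ne f(A_t,b)\,\big|\,S,Q\big)\le e_t(\mathbf b)\le D/\eta .$$
Adding the probability that (7) fails proves the lemma. ∎

*Proof of Theorem 1.* Let $\gamma=4\eta+D/(\eta\epsilon^K)$, and let $S_u,Q_u\subseteq\mathcal J$ be the parts of $S$ and $Q$ in table $u$. Then
$$\begin{aligned}
k\rho(\gamma)&\le\sum_tI(A_t;\Phi_t)\le I(A_{1:k};\Phi_{1:k})\\
&\le I\big(X_{1:n};\text{contents of }S\cup Q\,\big|\,S,Q\big)\\
&\le\sum_uI\big(X_u;(T_u(j))_{j\in S_u\cup Q_u}\,\big|\,S_u,Q_u\big)\le n\,\Gamma(2p,N).
\end{aligned}$$
The first line uses Lemma 1, the convexity and monotonicity of $\rho$, and the independence of the $A_t$. The second is data processing. The third holds because the tables are drawn memorylessly from the inputs. This proves (2). If $R<C(q)$, there is a code with $D\le\eta^2\epsilon^K$, and (3) follows. ∎

*Proof of Theorem 2.* Uncoded transmission gives $C_f(0)\ge1$. Lemma 3 in Appendix A gives $C_f(\epsilon)\le1$ for all $\epsilon\ge0$.

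The $L$ bits $g(A,b)$, $b\in\mathcal B$, determine $A$. Fano's inequality, applied to each bit, and the concavity of $h$ give
$$\rho(\gamma)\ge\log|\mathcal A|-L\,h(\gamma)\qquad(\gamma\le\tfrac12).\tag{8}$$

Let $10\theta\le R\le1$, and apply Theorem 1 with $p=\theta$ and $\eta=\theta/R$. Then $1/\alpha\le(2/\theta)^{1/\theta}$ and $\ln(1/\eta)\le1/\theta-1$, so
$$N\le(2/\theta)^{1+1/\theta}\le\theta L .$$
Use the table whose entries are all erased with probability $\epsilon$, and which otherwise has $T(j)=f(X,j)$ for every $j$. When they are not erased, the entries in $S\cup Q$ are determined by $v(X)$ and $|S\cup Q|$ bits. Hence
$$\Gamma(2\theta,N)\le(1-\epsilon)\log|\mathcal V|+3\theta L .\tag{9}$$

Suppose that a code of rate at least $R$ has $D\le\eta^2\epsilon^K$. We have $5\eta\le\frac12$, and $R\,h(5\theta/R)\le h(5\theta)$ by concavity. So (2), (8) and (9) yield
$$R\log|\mathcal A|\le(1-\epsilon)\log|\mathcal V|+\delta L .\tag{10}$$
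For $R<10\theta$, inequality (10) holds trivially, because $\log|\mathcal A|\le L$ and $\delta\ge10\theta$. This proves (4).

If $R$ is as in the last assertion, then (10) fails for every $\epsilon$. Thus $D>\eta^2\epsilon^K$, where $\eta$ and $K$ do not depend on $\epsilon$. For $\epsilon\le\frac12$ we may take $K'=K+2\log(1/\eta)$. ∎

*Proof of Corollary 1.* The value at $\epsilon=0$ and the upper bound come from Theorem 2. With independent uniform inputs, $I(X;Y|J)\ge(1-\epsilon)s$ and $I(J;Y)=(1-\epsilon)\log L$. This pair of rates lies in the capacity region of the MAC [19, Ch. 4]. The sources have $L$ and $\log L$ bits per symbol, so both can be sent at any rate below $(1-\epsilon)s/L$. ∎

*Proof of Theorem 3.* As before, $C_f(0)=1$. If no suitable $\delta_f$ exists, there is a sequence of codes and erasure probabilities with
$$\liminf k/n\ge1,\qquad D\le\tfrac12,\qquad h(D)/\epsilon\to0.$$
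In particular $D\to0$. Lemma 3, applied to each transmitter, shows that $k/n\to1$ and
$$H(X_{1:n})=n\log|\mathcal A|-o(n),\qquad H(J_{1:n})=n\log|\mathcal B|-o(n).\tag{11}$$

Let $Z_u=f(X_u,J_u)$ be the outputs before erasure, and write $Z_{-u}$ for all of them except $Z_u$. We show that they must form an approximate erasure-correcting code.

By (11), the divergences of the laws of $(X_u,J_u)$ from the uniform law sum to $o(n)$. Hence
$$H(Z_{1:n})\le\sum_uH(Z_u)\le nH(M)+o(n).$$
By Fano's inequality,
$$H(M_{1:k}|Z_{1:n})\le H(M_{1:k}|Y_{1:n})\le k\big(h(D)+D\log|\mathcal M|\big)=o(\epsilon n).$$
It follows that
$$H(Z_{1:n}|M_{1:k})=H(Z_{1:n})-kH(M)+H(M_{1:k}|Z_{1:n})=o(n).$$

For each fixed set $E$ of erased positions, the chain rule gives
$$H(Z_E|Z_{E^c})\ge\sum_{u\in E}H(Z_u|Z_{-u}),\qquad H(Z_E|Z_{E^c},M_{1:k})\le\sum_{u\in E}H(Z_u|Z_{1:u-1},M_{1:k}).$$
The erased set is $\epsilon$-random and independent of the sources. Averaging over it, we get
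$$\epsilon\sum_uH(Z_u|Z_{-u})\le H(Z_{1:n}|Y_{1:n})\le H(M_{1:k}|Y_{1:n})+\epsilon H(Z_{1:n}|M_{1:k})=o(\epsilon n).$$
Thus $\sum_uH(Z_u|Z_{-u})=o(n)$. In view of (11), this contradicts Lemma 4 in Appendix A. ∎

*Proof of Corollary 2.* A cancellative $\{0,1\}$-valued matrix has at most two rows and two columns, so it is XOR, and Theorem 4 applies. For any other $f$, Theorem 3 gives a discontinuity at the noiseless matched channel. ∎

## Appendix A: Completing the Proofs of Theorems 2 and 3

### 1. The channel input determines the source

**Lemma 3.** Let the sources be uniform and let $f$ have distinct rows. If a code has distortion $D$ with $\gamma=|\mathcal B|D\le\frac12$, then
$$H(X_{1:n})\ge k\big[(1-\gamma)\log|\mathcal A|-h(\gamma)\big].$$
The symmetric statement holds for $J_{1:n}$ if $f$ has distinct columns.

*Proof.* Given $X_{1:n}$, estimate $f(A_t,b)$ for each $(t,b)$ as follows. Draw a fresh copy of $B_{1:k}$ conditioned on $B_t=b$, and simulate the second encoder, the channel and $\vartheta_t$. The error probabilities of these estimates average to $D$. If all $|\mathcal B|$ estimates for $t$ are correct, they identify $A_t$. So the $A_t$ can be estimated from $X_{1:n}$ with average error probability at most $\gamma$, and Fano's inequality finishes the proof. ∎

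For the matched channel $H(X_{1:n})\le n\log|\mathcal A|$, so the lemma gives $C_f(\epsilon)\le1$.

### 2. Nearly uniform inputs do not produce an erasure code

**Lemma 4.** Let $f$ be reduced and not cancellative. Consider a sequence of independent pairs $X_{1:n}\in\mathcal A^n$, $J_{1:n}\in\mathcal B^n$ satisfying (11), and let $Z_u=f(X_u,J_u)$. Then
$$\liminf\frac1n\sum_uH(Z_u|Z_{-u})>0 .$$

*Proof.* By symmetry, assume that two rows $a\ne a'$ agree in some column. Then $\mathcal C=\{b:f(a,b)\ne f(a',b)\}$ has density $\sigma=|\mathcal C|/|\mathcal B|\in(0,1)$. Let $U_u$ be obtained from $X_u$ by replacing $a'$ with $a$, and let $V=\{u:J_u\in\mathcal C\}$. For a fixed set $G\subseteq[n]$ put
$$g_u(G)=H\big(X_u\,\big|\,U_{1:n},X_{G\setminus\{u\}}\big)\in[0,1].$$
This is non-increasing in $G$ and does not depend on whether $u\in G$.

Given $J_{1:n}$, the vector $Z_{-u}$ is a function of $(U_{1:n},X_{V\setminus\{u\}})$. If $u\in V$, then $(Z_u,U_u)$ determines $X_u$. Let $V'=V\cup F$, where $F$ is an independent $\frac12$-random subset of $[n]$. Since $X_{1:n}$ and $J_{1:n}$ are independent,
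$$H(Z_u|Z_{-u})\ge\mathbb E\big[\mathbf 1_{u\in V}\,g_u(V)\big]\ge\mathbb E\big[\mathbf 1_{u\in V}\,g_u(V')\big].\tag{12}$$

If $J_{1:n}$ were exactly uniform, then given $V'$ the indicators $\mathbf 1_{u\in V}$ would be independent with means $\kappa\mathbf 1_{u\in V'}$, where $\kappa=2\sigma/(1+\sigma)$. By (11) and data processing, the conditional divergence of the true law of $V$ given $V'$ from this product law is $o(n)$. Divergence from a product law is at least the sum of the marginal divergences. Pinsker's inequality and the Cauchy–Schwarz inequality therefore give
$$\sum_u\mathbb E\,\big|P(u\in V\mid V')-\kappa\mathbf 1_{u\in V'}\big|=o(n).$$
With (12), this yields
$$\sum_uH(Z_u|Z_{-u})\ge\kappa\sum_u\mathbb E\big[\mathbf 1_{u\in V'}\,g_u(V')\big]-o(n).\tag{13}$$

The variable $g_u(V')$ is independent of $\mathbf 1_{u\in F}$. Hence
$$\mathbb E\big[\mathbf 1_{u\in V'}\,g_u(V')\big]\ge\mathbb E\big[\mathbf 1_{u\in F}\,g_u(V')\big]=\mathbb E\big[\mathbf 1_{u\notin F}\,g_u(V')\big]\ge\mathbb E\big[\mathbf 1_{u\notin V'}\,g_u(V')\big].\tag{14}$$

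Each $U_u$ takes at most $|\mathcal A|-1$ values. So, uniformly in $G$,
$$\sum_{u\notin G}g_u(G)\ge H(X_{1:n})-H(X_G,U_{G^c})\ge(n-|G|)\log\frac{|\mathcal A|}{|\mathcal A|-1}-o(n).\tag{15}$$
Finally, (11) gives $\mathbb E[n-|V'|]=\frac12(1-\sigma)n+o(n)$. Combining (13)–(15), we obtain
$$\liminf\frac1n\sum_uH(Z_u|Z_{-u})\ge\frac{\sigma(1-\sigma)}{1+\sigma}\log\frac{|\mathcal A|}{|\mathcal A|-1}>0.\qquad∎$$

## Appendix B: Proof of Theorem 4

Let $c_1(q)=\max I(X;Y|J)$ and $c_2(q)=\max I(J;Y|X)$. These are continuous in $q$. By (1),
$$C(q)H(M|B)\le c_1(q),\qquad C(q)H(M|A)\le c_2(q),$$
and both entropies are positive because $f$ is reduced. If $c_1(q)c_2(q)=0$, then $C(q)=0$ and $C(q')\to0$ as $q'\to q$. Otherwise there is $c>0$ such that, on every channel near $q$, either transmitter can reliably send $c$ bits per use while the other holds its input fixed.

*Upper semicontinuity.* Write $q'=(1-\lambda)q+\lambda q''$, where $q''$ is a channel and $\lambda\to0$ as $q'\to q$. A long code for $q'$ can be run over $q$ as follows. Choose a $\lambda$-random set $E$ of positions. Outside $E$, use $q$ directly. On $E$, send both inputs reliably to the receiver, which simulates $q''$.

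With probability tending to one, $|E|\le2\lambda n$. So some fixed $E$ of at most that size increases the distortion by only $o(1)$. The number of channel uses is $(1+O(\lambda))n$. Hence $C(q')\le(1+O(\lambda))\,C(q)$.

*Lower semicontinuity.* Fix $\eta\in(0,\frac16)$ and a code for $q$ with $k/n\ge C(q)-\eta$ and distortion at most $\eta$. On every $q'$ close enough to $q$, its distortion is at most $2\eta$. Repeat it to cover $m$ source symbols. As $m\to\infty$, with probability tending to one, $M_{1:m}$ lies within Hamming distance $3\eta m$ of the receiver's estimate. Let $\mathbb G$ be the group in Definition 5. This Hamming ball has at most $2^{m\xi}$ points, where $\xi=h(3\eta)+3\eta\log|\mathbb G|$.

Let $d=\lceil2m\xi\rceil$, and let $\Pi$ be a uniformly random $d\times m$ matrix of integers modulo $|\mathbb G|$. For nonzero $z\in\mathbb G^m$, the entries of $\Pi z$ are independent and uniform on the nontrivial subgroup generated by the coordinates of $z$. Thus $P(\Pi z=0)\le2^{-d}$.

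The transmitters reliably send $\Pi f_1(A_{1:m})$ and $\Pi f_2(B_{1:m})$, whose sum is $\Pi M_{1:m}$. By the union bound, for some fixed $\Pi$ this sum identifies $M_{1:m}$ within the ball with probability tending to one. We obtain codes for $q'$ with vanishing block error and rate tending to
$$\Big(\frac nk+\frac{4\xi\log|\mathbb G|}{c}\Big)^{-1}.$$
Letting $\eta\to0$ gives $\liminf_{q'\to q}C(q')\ge C(q)$. Taking $q'=q$ proves the assertion about block error. ∎
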